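\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{restated}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtcolorbox{strategy}{colback=yellow!8!white,colframe=gray,boxrule=0.5pt}
\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\textsc{Compass-Hedge}}

\title{Three Worlds from One Maximum:\\ A Short Proof for COMPASS-Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Cai and Vlatakis-Gkaragkounis showed that their algorithm \CH{} attains, up to a factor $\log^2T$,
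\emph{i) constant regret to a given baseline},
\emph{ii) the minimax rate against an adversary of limited adaptivity}, and
\emph{iii) the gap-dependent rate on i.i.d.\ losses}.
We give a short, self-contained proof of this theorem for the unmodified algorithm. On every loss sequence, the algorithm's regrets are controlled by one number: the largest regret of a fresh copy of Hedge on any time interval. This number does not depend on when the algorithm restarts. The usual potential argument bounds it in the worst case, and one first-moment computation bounds it on i.i.d.\ losses. No martingales or stopping times are needed, and the only probabilistic tool is Hoeffding's lemma. The proof also removes the restriction on the adversary and saves a factor $\log T$ in i) and ii).
\end{abstract}

\section{Introduction}

In each round $t$ of the experts problem, a learner picks a distribution $\mu^t$ on $A$ arms and then sees a loss vector $c^t\in[0,1]^A$. After $T$ rounds it is compared with a fixed distribution $\mu$ through
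\begin{equation}
R_T(\mu)=\sum_{t=1}^T\langle c^t,\mu^t-\mu\rangle. \tag{Regret}
\end{equation}
Hedge \cite{fs} with a decreasing learning rate has regret $O(\sqrt{T\log A})$ on all sequences, and expected regret $O(\log A/\Delta)$ on i.i.d.\ losses with gap $\Delta$ \cite{mg}. The algorithm \CH{} of Hu, Cai and Vlatakis-Gkaragkounis \cite{compass} mixes Hedge with a baseline $\mu^c$ and restarts it according to two empirical tests. Their main theorem \cite[Theorem~4.1]{compass} says that both rates survive up to a factor $\log^2T$, while the regret to $\mu^c$ is $O(\log^2T)$.

The algorithm is deterministic, yet its analysis uses martingale concentration even in the adversarial case. This suggests a question:
\begin{center}
\emph{How much probability do the three guarantees of \CH{} need?}
\end{center}

\paragraph{Technical Bottleneck: \emph{Restarts Chosen by the Data.}}
The proof in \cite{compass} bounds the expected regret of each phase between two restarts. The endpoints of a phase and its best arm are all random. The proof therefore compares expected regret with pseudo-regret on a phase. In the adversarial case this takes Bernstein's inequality for martingales and a limit on the adversary's adaptivity. In the stochastic case it takes Ville's inequality after a stopping time. The pseudo-regret bounds for Hedge are then imported from \cite{mg}.

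\paragraph{Our Contributions.}
We prove the theorem without that comparison and without importing any regret bound. For the same algorithm we obtain the following (see Table~\ref{tab:comparison}).
\begin{itemize}
\item \textbf{Baseline Safety:} regret $O(\log T)$ to $\mu^c$ on every loss sequence.
\item \textbf{Adversarial Robustness:} regret $O(\sqrt{T\log A}\,\log T)$ on every loss sequence.
\item \textbf{Stochastic Adaptivity:} expected regret $O(\log(AT)\log T/\Delta)$ to the best arm in hindsight.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Two analyses of the same algorithm.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \textbf{Hu et al.~\cite{compass}} & \textbf{This paper}\\
\midrule
Baseline & $O(\log^2T)$ & $O(\log T)$\\
Adversarial & $O(\sqrt{T\log A}\log^2T)$ & $O(\sqrt{T\log A}\log T)$\\
Adversary allowed & controlled adaptivity & arbitrary\\
Stochastic & $O(\log A\log^2T/\Delta)$ & $O(\log(AT)\log T/\Delta)$\\
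\midrule
Probabilistic tools & Hoeffding's lemma, martingale Bernstein, & Hoeffding's lemma\\
 & Ville's inequality, stopping times & \\
Regret bounds imported & both Hedge bounds in \cite{mg} & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical Innovation.} Two choices shorten the argument.

\paragraph{1. One Maximum over All Intervals.}
We run Hedge afresh on every interval of rounds, whether or not it is a phase, and let $M$ be the largest regret that occurs. The algorithm's regret is then $O(\log M)$ to the baseline and $O(M\log M)$ to any arm. Once this is known, the restarts play no further role.

\paragraph{2. One Sum of Weight Ratios.}
On i.i.d.\ losses, we add up the ratio of each suboptimal arm's Hedge weight to the optimal arm's weight, over all long intervals. If the sum is below $1$, then the optimal arm is the empirical leader on every long interval, and Hedge's total regret to it in the late rounds is at most $1$. Each ratio is a product of independent factors, so Hoeffding's lemma bounds the mean of the sum in one line.

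\section{Related work}

\paragraph{Phased Aggression and Baseline Safety.}
Even-Dar, Kearns, Mansour and Wortman \cite{ekmw} introduced phased aggression, together with the argument that the gains of completed phases pay for the last phase. M\"uller et al.~\cite{muller} carried it to bandits, and Hu et al.~\cite{banker} to delayed bandits. Our Lemma~\ref{lem:reduction} uses this argument. It also uses the observation of \cite[Lemma~4.1]{compass} that a new budget is less than twice the regret that triggered it. We reprove both.

We know of no proof of the theorem other than the original. The closest later work is the semi-bandit algorithm \textsc{Duet} of the same authors \cite{duet}, which needs a baseline covering every arm. Its analysis already has deterministic accounting with a constant cost per stage. This gives $O(\log T)$ baseline regret, and controlled adaptivity is not assumed. Its learning guarantees still come from conditional bounds at the stopping time ending each phase, obtained with Ville's inequality and a self-bounding argument. Under full information, the maximum over intervals makes that step unnecessary.

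\paragraph{Hedge in Both Worlds.}
Lemma~\ref{lem:worst} is the known anytime bound for Hedge \cite{cbl,cz}, with its standard mix-loss proof (see, e.g., \cite{flipflop}). We include the proof because \CH{} shifts the learning rate by one round. The plan of Lemma~\ref{lem:stoch}, to use the worst-case bound early and the small weights of bad arms late, is due to Mourtada and Ga\"iffas \cite{mg}. They also give a high-probability bound for a single run. Bounding a weight by its ratio to the optimal arm's weight is standard \cite{ss,mg}, as are union bounds over intervals. Our use of a single sum avoids a separate concentration event and the estimation of a series. Amir et al.~\cite{amir} give a different, self-bounding proof of the pseudo-regret bound.

\paragraph{Other Algorithms.}
A benchmark can also be protected by $(\mathcal A,\mathcal B)$-Prod \cite{snl}, and second-order methods \cite{gse,squint} also adapt to gaps. Those results concern other update rules and do not bound the regret of \CH{}.

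\section{Preliminaries and problem setup}

\paragraph{Notation.}
We assume $A\ge2$ and $T\ge2$; for $T=1$ every regret is at most $1$. We write $[n]=\{1,\dots,n\}$, $\Delta_A$ for the simplex, and $\log$ for the natural logarithm. An \emph{interval} is a possibly empty set of consecutive rounds in $[T]$. For an interval $I$, put $L_I(a)=\sum_{t\in I}c^t(a)$ and $I_{<t}=\{j\in I:j<t\}$. The Hedge distribution computed from $I$ is
\[
p_I(a)=\frac{e^{-\eta_{|I|}L_I(a)}}{\sum_b e^{-\eta_{|I|}L_I(b)}},
\qquad \eta_n=2\sqrt{\frac{\log A}{n}}\quad(n\ge1),\qquad \eta_0=\eta_1 .
\]
In particular $p_\emptyset$ is uniform. We use Hoeffding's lemma \cite{hoeffding,cbl}: if a random variable $X$ takes values in $[u,v]$, then for every $\eta>0$,
\begin{equation}\label{eq:hoeffding}
\log\E e^{-\eta X}\le-\eta\,\E X+\eta^2(v-u)^2/8 .
\end{equation}

\subsection{Performance metrics}

\begin{definition}[Comparator, Pseudo- and Expected Regret]
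As in \cite{compass},
\[
\mathcal R(\mu^c)=\E R_T(\mu^c),\qquad
\mathcal R_{\rm pseudo}(T)=\max_{\mu\in\Delta_A}\E R_T(\mu),\qquad
\mathcal R_{\rm exp}(T)=\E\max_{\mu\in\Delta_A}R_T(\mu).
\]
\end{definition}

\begin{definition}[Interval Regrets]
The regrets on $I$ of a fresh copy of Hedge and of the baseline are
\[
H(I)=\sum_{t\in I}\langle c^t,p_{I_{<t}}\rangle-\min_aL_I(a),
\qquad
C(I)=\sum_{t\in I}\langle c^t,\mu^c\rangle-\min_aL_I(a).
\]
The \emph{maximal interval regret} is $M=\max\{1,\ \max_I H(I)\}$, where $I$ ranges over all intervals.
\end{definition}

Clearly $C(I)\ge0$ and $H(\emptyset)=C(\emptyset)=0$. Since losses lie in $[0,1]$,
\begin{equation}\label{eq:step}
\text{appending a round to $I$ raises each of $H(I)$ and $C(I)$ by at most $1$.}
\end{equation}
Hence $M\le T$.

\subsection{Model assumptions}

The safety and adversarial bounds need no assumption. The stochastic bound uses the two assumptions of \cite{compass}.
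\begin{description}
\item[Assumption S1 (i.i.d.\ Losses).] The vectors $c^t$ are drawn independently from one law on $[0,1]^A$.
\item[Assumption S2 (Positive Gap).] Some arm $a^\star$ has $\Delta:=\min_{a\ne a^\star}\E[c^t(a)-c^t(a^\star)]>0$.
\end{description}

\section{Our results}

\subsection{Algorithm description and intuition}

Algorithm~\ref{alg} is Algorithm~1 of \cite{compass} in our notation, with its entropy-regularized update written in closed form. The statistics called $R_{\rm hedge}$ and $R_{\rm comp}$ there are $H(I)$ and $C(I)$, and the budget $\widehat R_s$ is $B$.

\begin{algorithm}[ht]
\caption{\CH{} \cite{compass}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} baseline $\mu^c\in\Delta_A$. \quad\textbf{Init:} $B\gets2$; $k\gets1$; $\alpha\gets1/B$; $I\gets\emptyset$
\For{$t=1,2,\dots$}
  \State Play $\mu^t=\alpha\,p_I+(1-\alpha)\mu^c$; observe $c^t$; $I\gets I\cup\{t\}$
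  \If{$H(I)>B$} \Comment{reset}
    \State $B\gets B\cdot2^{\lceil\log_2(H(I)/B)\rceil}$; $k\gets1$; $\alpha\gets1/B$; $I\gets\emptyset$
  \ElsIf{$C(I)>2B$ and $\alpha<1$} \Comment{shift}
    \State $k\gets k+1$; $\alpha\gets\min\{2^{k-1}/(B+1),1\}$; $I\gets\emptyset$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A reset enlarges the budget when Hedge has exceeded it. A shift moves weight to Hedge when the baseline has done much worse than Hedge. Resets cut $[T]$ into \emph{stages}, and shifts cut each stage into \emph{phases}. The last stage and the last phase end at round $T$.

\subsection{Main results}

\begin{theorem}[Universal Regret Guarantees]\label{thm:main}
For all $A,T\ge2$ and every baseline $\mu^c\in\Delta_A$, Algorithm~\ref{alg} satisfies the following.
\begin{itemize}
\item \textbf{Safety.} On every loss sequence, $R_T(\mu^c)\le2\log_2(2T)$.
\item \textbf{Adversarial Optimality.} On every loss sequence,
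\[
\max_{\mu\in\Delta_A}R_T(\mu)\le10\sqrt{T\log A}\,\log_2(8T).
\]
\item \textbf{Stochastic Optimality.} Under S1 and S2,
\[
\mathcal R_{\rm exp}(T)\le\Big(\frac{15\log(AT)}{\Delta}+30\Big)\log_2(8T).
\]
\end{itemize}
In particular, $\mathcal R(\mu^c)\le O(\log^2T)$ and $\mathcal R_{\rm pseudo}(T)\le O(\sqrt{T\log A}\log^2T)$ in every environment, and $\mathcal R_{\rm pseudo}(T)\le O(\log A\log^2T/\Delta)$ under S1 and S2. The implied constants are absolute.
\end{theorem}

\begin{remark}[Relation to the Original Statement]
The three $O(\cdot)$ bounds are those of \cite[Theorem~4.1]{compass}, where the second is stated under the controlled-adaptivity assumption A1. Dropping A1 does not conflict with the linear lower bound of \cite{adt}. That bound is for policy regret, whereas $R_T$ is evaluated on the losses that actually occurred.
\end{remark}

\subsection{Analysis and proof sketch}

The proof consists of three lemmas, each proved in full in Appendix~\ref{app:proofs}.

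\paragraph{Step 1: From the Algorithm to One Number.}
A reset requires an interval on which Hedge exceeds the budget, so the budget stays at most $2M$. Each stage costs at most $2$ against the baseline. Each phase costs at most $2B+1$ against any arm.

\begin{lemma}[Pathwise Reduction]\label{lem:reduction}
On every loss sequence, $R_T(\mu^c)\le2\log_2(2M)$ and $\max_\mu R_T(\mu)\le10M\log_2(8M)$.
\end{lemma}
\noindent\emph{Implication:} Safety follows from $M\le T$. What remains is a question about Hedge alone.

\paragraph{Step 2: The Worst Case.}
The classical analysis of Hedge holds on every sequence, hence on all intervals at once.

\begin{lemma}[Hedge on an Arbitrary Interval]\label{lem:worst}
On every loss sequence, every interval $I$ has $H(I)\le\sqrt{|I|\log A}$.
\end{lemma}
\noindent\emph{Implication:} $M\le\sqrt{T\log A}$, however the losses are chosen.

\paragraph{Step 3: The Stochastic Case.}
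Step 2 covers short intervals and the early rounds of long ones. The sum of weight ratios covers the remaining rounds.

\begin{lemma}[Maximal Interval Regret under a Gap]\label{lem:stoch}
Under S1 and S2, $\E M\le\frac{3\log(AT)}{2\Delta}+3$.
\end{lemma}
\noindent\emph{Implication:} The stochastic guarantee follows by taking an expectation in Lemma~\ref{lem:reduction}.

\section{Discussion \& Future Work}

Lemma~\ref{lem:reduction} uses nothing about the form of $p_I$. It therefore applies to any deterministic full-information learner placed inside the same restart scheme. Under bandit feedback the learner's observations depend on what was played, so the argument does not transfer directly. We do not claim that the remaining logarithms are optimal. In particular, the $\log T$ in Lemma~\ref{lem:stoch} pays for considering all intervals, although the algorithm runs only $O(\log^2T)$ phases.

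\appendix
\section{Proofs}\label{app:proofs}

\subsection{Reduction to the maximal interval regret}

\begin{strategy}
\textbf{Proof Strategy.} The two tests bound $H$ and $C$ on each phase. Both regrets are then controlled by linear combinations of $H$ and $C$, which we add up as in \cite{ekmw}.
\end{strategy}

\begin{restated}[Restatement of Lemma~\ref{lem:reduction}]
On every loss sequence, $R_T(\mu^c)\le2\log_2(2M)$ and $\max_\mu R_T(\mu)\le10M\log_2(8M)$.
\end{restated}

\begin{proof}
Let $I$ be a phase with budget $B$ and weight $\alpha$. Neither test fired before its last round, so \eqref{eq:step} gives
\begin{equation}\label{eq:phase}
H(I)\le B+1,\qquad\text{and}\qquad C(I)\le2B+1\ \text{ if }\alpha<1 .
\end{equation}
At a reset we thus have $B<H(I)\le2B$, so the budget exactly doubles and stage $s$ has $B=2^s$. Let $S$ be the stage containing round $T$. Either $S=1$, or stage $S-1$ ended with a phase having $H(I)>2^{S-1}$. In both cases $2^S\le2M$.

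\medskip\noindent\textbf{Regret to any $\mu$.}
Phase $I$ contributes at most $\alpha H(I)+(1-\alpha)C(I)$ to $R_T(\mu)$. By \eqref{eq:phase} this is at most $2B+1\le\frac52B$. Stage $s$ has at most $s+2$ phases, because $k=s+2$ gives $\alpha=1$, which rules out another shift. Therefore
\[
R_T(\mu)\le\sum_{s=1}^S(s+2)\cdot\tfrac52\,2^s\le5(S+2)2^S\le10M\log_2(8M).
\]

\noindent\textbf{Regret to $\mu^c$.}
Phase $I$ contributes exactly $\alpha\,(H(I)-C(I))$ to $R_T(\mu^c)$. Fix a stage with budget $B$ whose phases have weights $\alpha_1,\dots,\alpha_K$. The update rule gives $\alpha_1=1/B$ and $\alpha_{k+1}-\alpha_k\le\alpha_k$, so $\alpha_K-\alpha_1\le\sum_{k<K}\alpha_k$. Each of the first $K-1$ phases ends with a shift, so it has $H\le B$ and $C>2B$. The last phase has $H\le B+1$ and $C\ge0$. The stage therefore contributes at most
\[
(B+1)\alpha_K-B\sum_{k<K}\alpha_k\le\alpha_K+B\alpha_1\le2 .
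\]
Summing over stages gives $R_T(\mu^c)\le2S\le2\log_2(2M)$.
\end{proof}

\subsection{Analysis of Hedge on an arbitrary interval}

\begin{strategy}
\textbf{Proof Strategy.} This is the standard argument. Hedge's loss tracks a soft minimum of the cumulative losses, and lowering the learning rate can only raise that soft minimum.
\end{strategy}

\begin{restated}[Restatement of Lemma~\ref{lem:worst}]
On every loss sequence, every interval $I$ has $H(I)\le\sqrt{|I|\log A}$.
\end{restated}

\begin{proof}
The empty case is trivial, so relabel the rounds to make $I=[N]$ with $N\ge1$. Put
\[
F_n(\eta)=-\frac1\eta\log\Big(\frac1A\sum_ae^{-\eta L_{[n]}(a)}\Big).
\]
Then $F_0=0$ and $F_N(\eta)\le\min_aL_I(a)+(\log A)/\eta$. Also $F_n$ is nonincreasing in $\eta$, because $e^{-F_n(\eta)}$ is the power mean of order $\eta$ of the numbers $e^{-L_{[n]}(a)}$. For $0\le n<N$, apply \eqref{eq:hoeffding} to $c^{n+1}(a)$ with $a\sim p_{[n]}$, and then use $\eta_{n+1}\le\eta_n$:
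\begin{align*}
\langle c^{n+1},p_{[n]}\rangle-\frac{\eta_n}8
&\le-\frac1{\eta_n}\log\sum_ap_{[n]}(a)\,e^{-\eta_nc^{n+1}(a)}\\
&=F_{n+1}(\eta_n)-F_n(\eta_n)\ \le\ F_{n+1}(\eta_{n+1})-F_n(\eta_n).
\end{align*}
Summing over $n$ and using $1+\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$, we get
\[
H(I)\le\frac{\log A}{\eta_N}+\frac18\sum_{n=0}^{N-1}\eta_n\le\frac12\sqrt{N\log A}+\frac12\sqrt{N\log A}.\qedhere
\]
\end{proof}

\subsection{Analysis of the maximal interval regret under a gap}

\begin{strategy}
\textbf{Proof Strategy.} We define a nonnegative sum $W$ with mean at most $1/T$, and show that $M$ is small whenever $W<1$.
\end{strategy}

\begin{restated}[Restatement of Lemma~\ref{lem:stoch}]
Under S1 and S2, $\E M\le x+3$, where $x=\frac{3\log(AT)}{2\Delta}$.
\end{restated}

\begin{proof}
Call an interval $J$ \emph{long} if $\sqrt{|J|\log A}>x$, and define
\[
W=\sum_{J\text{ long}}\ \sum_{a\ne a^\star}w_J(a),
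\qquad
w_J(a)=\frac{p_J(a)}{p_J(a^\star)}=\prod_{t\in J}e^{-\eta_{|J|}(c^t(a)-c^t(a^\star))}.
\]

\noindent\textbf{Step 1: $\E W\le1/T$.}
Fix $a\ne a^\star$ and a long interval $J$ of length $n$. The differences $c^t(a)-c^t(a^\star)$ are independent, lie in $[-1,1]$ and have mean at least $\Delta$. By \eqref{eq:hoeffding},
\[
\E w_J(a)\le e^{-n\eta_n\Delta+n\eta_n^2/2}=A^2e^{-2\Delta\sqrt{n\log A}}\le A^2e^{-2\Delta x}=\frac1{AT^3}.
\]
The sum $W$ has at most $AT^2$ terms, which proves the claim.

\medskip\noindent\textbf{Step 2: if $W<1$, then $M\le x+2$.}
If $I$ is not long, then $H(I)\le x$ by Lemma~\ref{lem:worst}. Suppose $I$ is long, and let $P$ be its shortest long prefix. Deleting the last round of $P$ leaves an interval that is not long, so $H(P)\le x+1$ by \eqref{eq:step}. Every $a\ne a^\star$ has $w_I(a)\le W<1$, so $a^\star$ minimizes $L_I$. Hence
\[
H(I)=\sum_{t\in I}\big(\langle c^t,p_{I_{<t}}\rangle-c^t(a^\star)\big)
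\le H(P)+\sum_{t\in I\setminus P}\ \sum_{a\ne a^\star}p_{I_{<t}}(a)
\le x+1+W<x+2 .
\]
The first inequality uses $L_P(a^\star)\ge\min_aL_P(a)$ and $c^t(a)-c^t(a^\star)\le1$. The second holds because $p_J(a)\le w_J(a)$, and because the intervals $I_{<t}$ with $t\in I\setminus P$ are distinct and long (each contains $P$).

\medskip
Since $M\le T$ always, Step 2 gives $M\le x+2+TW$ on every outcome. By Step 1, $\E M\le x+3$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} and $M\le T$, every loss sequence satisfies
\[
R_T(\mu^c)\le2\log_2(2T),\qquad\max_\mu R_T(\mu)\le10\log_2(8T)\,M .
\]
The first inequality is the safety bound. Since $T\log A>1$, Lemma~\ref{lem:worst} gives $M\le\sqrt{T\log A}$, and the adversarial bound follows. Taking expectations in the second inequality and applying Lemma~\ref{lem:stoch} gives the stochastic bound.

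For the $O(\cdot)$ statements, note that a bound valid on every sequence holds in expectation in every environment, and that $\mathcal R_{\rm pseudo}(T)\le\mathcal R_{\rm exp}(T)$. Finally, $\Delta\le1$, and $\log(AT)\le3\log A\log T$ for $A,T\ge2$.
\end{proof}

\end{document}
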